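# Stochastic Compositional Gradient Descent: One Short Proof for the Basic and Accelerated Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Fang and Liu analyzed two stochastic compositional gradient descent (SCGD) algorithms for minimizing a composition of expected-value functions. They proved almost sure convergence, the rates $k^{-1/4}$ and $k^{-2/7}$ for convex and nonconvex problems, and the rates $k^{-2/3}$ and $k^{-4/5}$ for strongly convex problems. We derive all of these results from one scalar recursion shared by the two algorithms. Acceleration changes a single exponent in this recursion, and it plays no part in the proof of almost sure convergence. For nonconvex problems, we replace the usual crossing argument by the observation that the cube of the gradient norm has finite total variation. The only convergence theorem that we quote is the classical lemma of Robbins and Siegmund, which is used once.

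## 1 Introduction

The analysis of stochastic gradient descent (SGD) is short because each step is unbiased. This property is lost when an expectation appears inside a nonlinear function. Consider the problem

$$\min_{x\in\mathcal X}\ F(x)=f(g(x)),\qquad f(y)=\mathbf E[f_v(y)],\qquad g(x)=\mathbf E[g_w(x)],\tag{1}$$

where $f:\Re^m\to\Re$, $g:\Re^n\to\Re^m$, and $\mathcal X$ is closed and convex. As in Wang, Fang and Liu [13], the minimum $F^*$ is assumed to be attained. A sampling oracle supplies values $g_w(x)$, generalized gradient matrices $\widetilde\nabla g_w(x)\in\Re^{n\times m}$, and gradients $\nabla f_v(y)$. The random variables $w$ and $v$ may be dependent.

The chain rule calls for the unknown value $g(x_k)$, and SCGD substitutes a running average of samples. The basic algorithm takes these samples at the iterates, while the accelerated algorithm takes them at extrapolated points. The main result of [13] is the convergence of both algorithms at the rates in Table 1. It is stated there as eight theorems, and we prove all eight.

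**Related Works** The two-timescale scheme goes back to Ermoliev [9]. The analysis in [13] couples the optimization error with the tracking error, through a two-process supermartingale lemma and several joint Lyapunov functions. For the accelerated algorithm, it expands the running average over the entire history and controls three auxiliary sequences (Lemmas 10–12 there).

The closest work, and the shortest earlier treatment of the accelerated rates that we know, is by Wang, Liu and Fang [14]. They bound the tracking error first and then insert the bound into a descent inequality, and we follow that order. Their tracking bound, however, is deduced from Lemmas 10 and 11 of [13], and their theorems do not cover almost sure convergence. Yang, Wang and Fang [15] treat multi-level compositions, including a nonsmooth innermost function, using a larger system of coupled supermartingales. Chen, Sun and Yin [6] give a short analysis of a different algorithm with a corrected running average.

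Several of our tools come from outside compositional optimization. The descent inequalities for biased SGD are standard (see, e.g., [1]), and the comparison of sequences in Lemma 2(b) is of Chung's type [7]. The one-step Taylor cancellation in Section 3 was used by Cutkosky and Mehta [8] for normalized SGD, building on the gradient transport method of Arnold et al. [2].

Stationarity of limit points is usually proved by examining crossings between two levels of the gradient norm [4, 10, 13]. Bottou, Curtis and Nocedal [5] instead control the increments of the squared norm, which requires additional smoothness. We use the cube, adapting to random sequences the device in Tao's alternative to Barbălat's lemma [12].

**Scope of Work** The proof is simplified in three places.

- A single recursion for the mean squared tracking error covers both algorithms. It is obtained by expanding one square, with no sum over the history and no auxiliary processes.
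- Telescoping this recursion gives the summability needed for almost sure convergence, so no coupled supermartingale or joint Lyapunov function appears. The two almost sure theorems of [13] become one. The smoothness of $g$, the fourth moments, and the condition $\sum\alpha_k^4/\beta_k^3<\infty$ in its Theorem 9 are not needed.
- For nonconvex problems, one Taylor inequality for $t\mapsto t^3$ replaces both the martingale convergence theorem and the crossing argument. It yields $\nabla F(x_k)\to0$ almost surely.

Table 1: The results of [13] proved in this paper

| | Basic | Accelerated | Theorems in [13] | Theorems here |
|---|---|---|---|---|
| Almost sure convergence | yes | yes | 5, 9 | 4 |
| Convex | $\mathcal O(k^{-1/4})$ | $\mathcal O(k^{-2/7})$ | 6, 13 | 5, 8 |
| Strongly convex | $\mathcal O(k^{-2/3})$ | $\mathcal O(k^{-4/5})$ | 7, 14 | 6, 8 |
| Nonconvex | $\mathcal O(k^{-1/4})$ | $\mathcal O(k^{-2/7})$ | 8, 15 | 7, 8 |

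Section 2 analyzes the two algorithms together. Section 3 gives the one further estimate needed for acceleration. It closes with a comparison of hypotheses, including two that the proofs in [13] use and that we state explicitly.

**Notations** We write $x'$ for the transpose, $\|\cdot\|$ for the Euclidean norm or the induced matrix norm, and $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$. The relation $A_k\lesssim B_k$ means that $A_k\le cB_k$ for all sufficiently large $k$, where $c$ is a numerical constant. The threshold for $k$, and the constants in $\mathcal O(\cdot)$, may depend on the problem, the stepsizes and the initial point.

## 2 Stochastic Compositional Gradient Descent: A Common Analysis

Fix an initial point $(x_0,y_0)$ and deterministic stepsizes $\alpha_k>0$ and $\beta_k\in(0,1]$. Both algorithms of [13] take the form

$$\begin{aligned}
x_{k+1}&=\Pi_{\mathcal X}\{x_k-\alpha_kG_k\},\qquad G_k=\widetilde\nabla g_{w_k}(x_k)\nabla f_{v_k}(\bar y_k),\\
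y_{k+1}&=(1-\beta_k)y_k+\beta_k\,g_{\bar w_k}(z_{k+1}),
\end{aligned}\tag{2}$$

with the following choices.

| | $z_{k+1}$ | $\bar w_k$ | $\bar y_k$ | Updated first |
|---|---|---|---|---|
| **Algorithm 1** (basic) | $x_k$ | $w_k$ | $y_{k+1}$ | $y$ |
| **Algorithm 2** (accelerated) | $x_k+(x_{k+1}-x_k)/\beta_k$ | $w_{k+1}$ | $y_k$ | $x$ |

The averaged iterate $\widehat x_k$ is the mean of $x_t$ over $\lfloor k/2\rfloor\le t\le k$. Formulas for the stepsizes need to hold only for large $k$.

### 2.1 Preliminaries

The following assumption is in force throughout. Each condition on a sample of $g$ is imposed wherever the algorithm may request that sample.

**Assumption 1** *There are positive constants $C_f,C_g,V_g,L_f$ such that:*

*(i) The pairs $(w_k,v_k)$ are independent copies of $(w,v)$. The function $f$ is continuously differentiable, and $g$ is $\sqrt{C_g}$-Lipschitz.*

*(ii) We have $\mathbf E g_w(x)=g(x)$, $\ \mathbf E\|g_w(x)-g(x)\|^2\le V_g$, and $\mathbf E\|\widetilde\nabla g_w(x)\|^2\le C_g$.*

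*(iii) For $x\in\mathcal X$, the vector $s(x)=\mathbf E[\widetilde\nabla g_w(x)\nabla f_v(g(x))]$ lies in $\partial F(x)$. For differentiable $F$ this means $s(x)=\nabla F(x)$.*

*(iv) With probability 1, $\nabla f_v$ is $L_f$-Lipschitz and $\mathbf E[\|\nabla f_v(y)\|^2\mid w]\le C_f$ for all $y$.*

Put $C=C_fC_g$, and let $\mathcal F_k$ be generated by the pairs $(w_t,v_t)$ with $t<k$. In both algorithms, $x_k$ is determined by $\mathcal F_k$, and $\bar y_k$ is determined by $\mathcal F_k$ and $w_k$. Conditioning first on $(\mathcal F_k,w_k)$ and then on $\mathcal F_k$ gives

$$\mathbf E[\|G_k\|^2\mid\mathcal F_k]\le C,\qquad \|s(x_k)\|^2\le C,\tag{3}$$

where the second bound uses $g(x_k)$ in place of $\bar y_k$, together with Jensen's inequality. By induction, $x_k,y_k,z_k$ are square integrable. From now on $k\ge1$, so that $x_k\in\mathcal X$ and $\|x_{k+1}-x_k\|\le\alpha_k\|G_k\|$.

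We quote one classical result.

**Lemma 1 (Robbins and Siegmund [11])** *Let $R_k,U_k,\eta_k,\mu_k$ be nonnegative $\mathcal F_k$-measurable random variables satisfying*

$$\mathbf E[R_{k+1}\mid\mathcal F_k]\le(1+\eta_k)R_k-U_k+\mu_k,\qquad \sum_k(\eta_k+\mu_k)<\infty$$

*almost surely. Then, almost surely, $R_k$ has a finite limit and $\sum_kU_k<\infty$.*

The effect of the query point is captured by the vector

$$d_k=g(z_{k+1})-g(x_k)-\frac{g(x_{k+1})-g(x_k)}{\beta_k}.$$

We say that the algorithm has *order $r\in\{1,2\}$ with constant $K$* if

$$\mathbf E\|d_k\|^2\le K(\alpha_k/\beta_k)^{2r}\qquad\text{for all }k\ge1.$$

Since $\|z_{k+1}-x_k\|\le\|x_{k+1}-x_k\|/\beta_k$, the Lipschitz property gives $\|d_k\|\le2\sqrt{C_g}\,\|G_k\|\,\alpha_k/\beta_k$. Thus *both algorithms have order 1 with $K=4C_fC_g^2$.*

The next lemma contains everything we need about the running average. Define the bias of the step and its mean square by

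$$h_k=\mathbf E[G_k\mid\mathcal F_k]-s(x_k),\qquad H_k=\mathbf E\|h_k\|^2.$$

**Lemma 2 (Size of the Bias)** *Let the algorithm have order $r$ with constant $K$, and put*

$$\delta_k=V_g\beta_k+K(\alpha_k/\beta_k)^{2r}.$$

*(a) If $\sum_k\beta_k\delta_k<\infty$, then $\sum_k\beta_kH_k<\infty$.*

*(b) If $\alpha_k$ and $\beta_k$ are constant multiples of $k^{-a}$ and $k^{-b}$, with $0<b<1$, then $H_k\le5L_f^2C_g\delta_k$ for large $k$.*

*Proof.* Let $e_k=y_k-g(x_k)$, $\ \varepsilon_k=\mathbf E\|e_k\|^2$, and $\xi_k=g_{\bar w_k}(z_{k+1})-g(z_{k+1})$. By (2),

$$e_{k+1}=(1-\beta_k)e_k+\beta_k(d_k+\xi_k).$$

In both algorithms $\bar w_k$ is independent of $(e_k,z_{k+1})$, so $\mathbf E[e_k'\xi_k]=0$ and $\mathbf E\|\xi_k\|^2\le V_g$. Expand the square, and use $2e_k'd_k\le\|e_k\|^2+\|d_k\|^2$ and $\|d_k+\xi_k\|^2\le2\|d_k\|^2+2\|\xi_k\|^2$. This gives

$$\varepsilon_{k+1}\le(1-\beta_k)\varepsilon_k+(\beta_k+\beta_k^2)\mathbf E\|d_k\|^2+2\beta_k^2V_g
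\le(1-\beta_k)\varepsilon_k+2\beta_k\delta_k.\tag{4}$$

Next, $h_k=\mathbf E\big[\widetilde\nabla g_{w_k}(x_k)\big(\nabla f_{v_k}(\bar y_k)-\nabla f_{v_k}(g(x_k))\big)\mid\mathcal F_k\big]$. The vector $\bar y_k-g(x_k)$ equals $(1-\beta_k)e_k+\beta_k\xi_k$ in Algorithm 1 and $e_k$ in Algorithm 2. By the conditional Cauchy–Schwarz inequality,

$$H_k\le L_f^2C_g\,\mathbf E\|\bar y_k-g(x_k)\|^2\le L_f^2C_g(\varepsilon_k+\delta_k).\tag{5}$$

(a) Summing (4) gives $\sum_k\beta_k\varepsilon_k\le\varepsilon_1+2\sum_k\beta_k\delta_k$. Now apply (5).

(b) We have $\delta_k-\delta_{k+1}=\mathcal O(\delta_k/k)$, which is at most $\beta_k\delta_k/3$ for large $k$. For these $k$, (4) implies

$$\varepsilon_{k+1}-3\delta_{k+1}\le(1-\beta_k)(\varepsilon_k-3\delta_k).$$

Since $b<1$, the product of the factors $1-\beta_k$ decays faster than every power of $k$. Hence $\varepsilon_k\le4\delta_k$ for large $k$, and (5) applies. ∎

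We also need the usual inequalities for SGD with a bias.

**Lemma 3 (Descent Inequalities)** *(a) Let $F$ be convex, let $x^*$ be optimal, and put $R_k=\|x_k-x^*\|^2$. Then*

$$\mathbf E[R_{k+1}\mid\mathcal F_k]\le R_k-2\alpha_k(F(x_k)-F^*)+2\alpha_k\sqrt{R_k}\,\|h_k\|+C\alpha_k^2.\tag{6}$$

*(b) Let $\nabla F$ be $L_F$-Lipschitz and $\mathcal X=\Re^n$. Then*

$$\sum_{t=1}^k\alpha_t\mathbf E\|\nabla F(x_t)\|^2\le2\mathbf E[F(x_1)-F^*]+\sum_{t=1}^k\alpha_t(H_t+L_FC\alpha_t).\tag{7}$$

*Proof.* (a) The projection is nonexpansive, so $R_{k+1}\le R_k-2\alpha_k(x_k-x^*)'G_k+\alpha_k^2\|G_k\|^2$. Take the conditional expectation, and use (3) and $(x_k-x^*)'s(x_k)\ge F(x_k)-F^*$.

(b) We have $F(x_{t+1})\le F(x_t)-\alpha_t\nabla F(x_t)'G_t+\frac12L_F\alpha_t^2\|G_t\|^2$, and

$$\mathbf E[\nabla F(x_t)'G_t\mid\mathcal F_t]=\|\nabla F(x_t)\|^2+\nabla F(x_t)'h_t\ge\tfrac12\|\nabla F(x_t)\|^2-\tfrac12\|h_t\|^2.$$

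Take expectations, sum over $t$, and use $F\ge F^*$. ∎

### 2.2 Almost Sure Convergence

Only order 1 is used here, so one argument covers both algorithms.

**Theorem 4 (Almost Sure Convergence of Both Algorithms)** *Let Assumption 1 hold, and suppose that*

$$\sum_k\alpha_k=\infty,\qquad\sum_k\Big(\beta_k^2+\frac{\alpha_k^2}{\beta_k}\Big)<\infty.$$

*(a) If $F$ is convex, then $x_k$ converges almost surely to an optimal solution.*

*(b) If $\nabla F$ is Lipschitz and $\mathcal X=\Re^n$, then $\nabla F(x_k)\to0$ almost surely. In particular, with probability 1 every limit point of $\{x_k\}$ is stationary.*

*Proof.* Lemma 2(a) with $r=1$ gives $\sum_k\beta_kH_k<\infty$, and therefore $\sum_k\beta_k\|h_k\|^2<\infty$ almost surely. Also $\sum_k\alpha_k^2<\infty$, since $\beta_k\le1$.

(a) Insert $2\alpha_k\sqrt{R_k}\,\|h_k\|\le(\alpha_k^2/\beta_k)R_k+\beta_k\|h_k\|^2$ into (6). By Lemma 1, almost surely $\|x_k-x^*\|$ converges and $\sum_k\alpha_k(F(x_k)-F^*)<\infty$.

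We finish in the standard way (cf. [3]). With probability 1, these conclusions hold simultaneously for all $x^*$ in a countable dense subset $S$ of the solution set. On this event, $\{x_k\}$ is bounded and $\liminf F(x_k)=F^*$, so a subsequence converges to an optimal point $\bar x$. For $x^*\in S$ we then have $\lim\|x_k-x^*\|=\|\bar x-x^*\|$. Consequently,

$$\limsup_k\|x_k-\bar x\|\le2\inf_{x^*\in S}\|\bar x-x^*\|=0.$$

(b) Put $u_k=\|\nabla F(x_k)\|$. By (3), $u_k\le\sqrt C$ and $\|h_k\|\le2\sqrt C$. Hence

$$\alpha_k\|h_k\|^2\le2\sqrt C\,\alpha_k\|h_k\|\le C\alpha_k^2/\beta_k+\beta_k\|h_k\|^2,$$

and (7) gives $\sum_k\alpha_k\mathbf Eu_k^2<\infty$. Taylor's formula for the cube on $[0,\sqrt C]$ shows that

$$|u_{k+1}^3-u_k^3|\le3u_k^2\,|u_{k+1}-u_k|+3\sqrt C\,|u_{k+1}-u_k|^2.$$

Since $|u_{k+1}-u_k|\le L_F\alpha_k\|G_k\|$, conditioning on $\mathcal F_k$ and using (3) yields

$$\mathbf E\sum_k|u_{k+1}^3-u_k^3|\le3L_F\sqrt C\sum_k\alpha_k\mathbf Eu_k^2+3L_F^2C^{3/2}\sum_k\alpha_k^2<\infty.$$

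Thus $u_k$ converges almost surely. Its limit is zero, because $\sum_k\alpha_ku_k^2<\infty$ almost surely while $\sum_k\alpha_k=\infty$. ∎

### 2.3 Rate of Convergence

Each rate follows by inserting Lemma 2(b) into Lemma 3. In the next three theorems, Assumption 1 holds and the algorithm has order $r$ with constant $K$. The results for the basic algorithm are the case $r=1$, $K=4C_fC_g^2$.

**Theorem 5 (Rate for Convex Problems)** *Let $F$ be convex, and let $\sup_{x\in\mathcal X}\|x-x^*\|^2\le D$ for an optimal $x^*$. If $\alpha_k=k^{-a}$ and $\beta_k=k^{-b}$ with $a,b\in(0,1)$, then*

$$\mathbf E[F(\widehat x_k)-F^*]\lesssim Dk^{a-1}+Ck^{-a}+L_f\sqrt{DC_g\delta_k},\qquad \delta_k=V_gk^{-b}+Kk^{-2r(a-b)}.$$

*Proof.* Take expectations in (6) and sum over $\lfloor k/2\rfloor\le t\le k$. Since $\alpha_t\ge\alpha_k$,

$$2\alpha_k\sum_t\mathbf E[F(x_t)-F^*]\le D+\sum_t\big(2\alpha_t\sqrt{DH_t}+C\alpha_t^2\big).$$

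In this range $t\ge k/3$, so $\alpha_t\le3\alpha_k$ and, by Lemma 2(b), $H_t\lesssim L_f^2C_g\delta_k$. Divide by $2\alpha_k$ and by the number of terms, which is at least $k/2$. Jensen's inequality completes the proof. ∎

For $r=1$, the last term of the bound satisfies

$$2L_f\sqrt{DC_g\delta_k}\le L_f^2C_gD\,k^{b-a}+k^{a-b}\delta_k=(L_f^2C_gD+4C_fC_g^2)k^{b-a}+V_gk^{a-2b}.$$

This recovers Theorem 6 of [13] for all $a,b$. The choice $(a,b)=(3/4,1/2)$ gives $\mathcal O(k^{-1/4})$.

**Theorem 6 (Rate for Strongly Convex Problems)** *Let $F$ be convex, with $F(x)-F^*\ge\sigma\|x-x^*\|^2$ on $\mathcal X$ for some $\sigma>0$. Put $q=2r/(2r+1)$, $\alpha_k=1/(\sigma k)$, and $\beta_k=\alpha_k^q$. Then*

$$\mathbf E\|x_k-x^*\|^2\lesssim\frac{C\log k}{\sigma^2k}+\frac{L_f^2C_g(V_g+K)}{\sigma^{2+q}k^q},$$

*and the same bound holds for $\widehat x_k$.*

*Proof.* In (6), use the growth condition and $2\sqrt{R_k}\,\|h_k\|\le\sigma R_k+\|h_k\|^2/\sigma$. Taking expectations and multiplying by $k$ gives, for large $k$,

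$$k\,\mathbf ER_{k+1}\le(k-1)\mathbf ER_k+\sigma^{-2}(H_k+C/k).$$

Here $\delta_k=(V_g+K)(\sigma k)^{-q}$. Bound $H_k$ by Lemma 2(b), sum, and divide by $k$. The constant left by the initial iterations is absorbed by the sum of order $k^{1-q}$. The bound for $\widehat x_k$ follows from Jensen's inequality. ∎

For $r=1$ this is the $\mathcal O(k^{-2/3})$ bound in Theorem 7 of [13].

**Theorem 7 (Rate for Nonconvex Problems)** *Let $\nabla F$ be Lipschitz, $\mathcal X=\Re^n$, $\alpha_k=k^{-a}$, and $\beta_k=k^{-b}$, with $a,b\in(0,1)$. Suppose that*

$$0<p\le1-a,\qquad p<c:=\min\{a,\ b,\ 2r(a-b)\}.$$

*Then $\min_{t\le k}\mathbf E\|\nabla F(x_t)\|^2=\mathcal O(k^{-p})$. Hence the first index $T_\epsilon$ at which this minimum is at most $\epsilon$ satisfies $T_\epsilon=\mathcal O(\epsilon^{-1/p})$ as $\epsilon\to0$.*

*Proof.* By Lemma 2(b), $H_t+\alpha_t=\mathcal O(t^{-c})$. Since $1-a-p\ge0$,

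$$\sum_{t=1}^kt^{-a-c}\le k^{1-a-p}\sum_{t=1}^\infty t^{-1-(c-p)}.$$

The right side of (7) is therefore $\mathcal O(k^{1-a-p})$. Divide by $\sum_{t=1}^k\alpha_t$, which is of order $k^{1-a}$. ∎

Theorem 8 of [13] concerns the exponent $p=\min\{1-a,\ a-b,\ 2b-a,\ a\}$. Whenever it is positive, we have $p\le2b-a<b<a$ and $p<2(a-b)$, so Theorem 7 applies with $r=1$. In particular, $(a,b)=(3/4,1/2)$ gives $T_\epsilon=\mathcal O(\epsilon^{-4})$.

## 3 Acceleration for Smooth Problems

It remains to show that extrapolation raises the order from 1 to 2 when $g$ is smooth.

**Assumption 2** *The gradient $\nabla g$ is $L_g$-Lipschitz on a convex set containing $\mathcal X$ and the query points. Moreover, $\mathbf E\|\widetilde\nabla g_w(x)\|^4\le C_g^2$ on $\mathcal X$, and with probability 1, $\mathbf E[\|\nabla f_v(y)\|^4\mid w]\le C_f^2$ for all $y$.*

**Theorem 8 (Accelerated Rates)** *Under Assumptions 1 and 2, Algorithm 2 has order 2 with $K=L_g^2C^2$. Consequently:*

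*(a) In the setting of Theorem 5,*

$$\mathbf E[F(\widehat x_k)-F^*]\lesssim Dk^{a-1}+Ck^{-a}+L_f\sqrt{DC_g}\,\big(\sqrt{V_g}\,k^{-b/2}+L_gC\,k^{2b-2a}\big),$$

*which is $\mathcal O(k^{-2/7})$ for $(a,b)=(5/7,4/7)$.*

*(b) In the setting of Theorem 6 with $q=4/5$, we have $\mathbf E\|x_k-x^*\|^2=\mathcal O(k^{-4/5})$.*

*(c) In the setting of Theorem 7 with $(a,b)=(5/7,4/7)$, we have $T_\epsilon=\mathcal O(\epsilon^{-7/2})$.*

*Proof.* The Taylor remainder $\rho(u)=g(x_k+u)-g(x_k)-\nabla g(x_k)'u$ has norm at most $L_g\|u\|^2/2$ whenever $x_k+u$ lies in the set of Assumption 2. Take $u=x_{k+1}-x_k$, so that $z_{k+1}=x_k+u/\beta_k$. The linear terms in $d_k$ cancel, and

$$\|d_k\|=\Big\|\rho\Big(\frac u{\beta_k}\Big)-\frac{\rho(u)}{\beta_k}\Big\|\le\frac{L_g\|u\|^2}{\beta_k^2}\le L_g\Big(\frac{\alpha_k}{\beta_k}\Big)^2\|G_k\|^2.$$

The conditioning used for (3) now gives $\mathbf E\|G_k\|^4\le C^2$, which proves the claim about the order. Parts (a)–(c) are Theorems 5–7 with $r=2$, where in (c) we take $p=2/7$ and have $c=4/7$. ∎

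These are Theorems 13–15 of [13].

### Remarks on the Hypotheses

Assumptions 1 and 2 follow from their counterparts in [13] by averaging the conditions stated there conditionally on $v_0$. The Lipschitz constant $\sqrt{C_g}$ is the one used in Eq. (7) of that paper. We have made two of its hypotheses explicit.

First, the extrapolated point $z_{k+1}$ can leave $\mathcal X$. The assumptions in [13] are written for points of $\mathcal X$, but its Lemmas 10 and 11 apply them at $z_{k+1}$, as we do. Otherwise the oracle's answer at that point would be unconstrained.

Second, Theorem 8 of [13] asks only that $F$ be differentiable, but its proof invokes a lemma that requires a Lipschitz gradient. Differentiability alone is insufficient. To see this, take $n=m=1$, $f(y)=y$, $g=F$, no noise, and $\alpha_k=k^{-a}$. Put $\tau_k=\alpha_k/\log(k+1)$. Let $\nabla F$ be odd, linear between consecutive points $\tau_k$, and constant beyond $\tau_1$, with

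$$\nabla F(\tau_k)=(\tau_k+\tau_{k+1})/\alpha_k.$$

Then $\nabla F$ is bounded and continuous, and $F$ is minimized at $0$. Starting from $x_0=\tau_1+\alpha_0\nabla F(\tau_1)$, the iterates are $x_k=(-1)^{k+1}\tau_k$. Thus $|\nabla F(x_k)|\ge1/\log(k+1)$, which excludes every polynomial rate.

The remaining differences do not affect any rate. The average in [13] divides a sum of $\lceil k/2\rceil+1$ iterates by $\lceil k/2\rceil$, and we use the exact mean. Our factor $L_f^2C_g$ following Theorem 5 agrees with Lemma 3 of [13], whereas its Theorem 6 prints $L_f^2C_g^2$. Our constant for the rate $k^{-4/5}$ is the one obtained at the end of the proof of its Theorem 14.

## 4 Conclusions

Both SCGD algorithms are SGD with a bias that is controlled by the scalar recursion (4). Summing this recursion leads to almost sure convergence, and comparing it with its forcing term leads to the rates. Extrapolation matters only in that it makes $d_k$ quadratic rather than linear in $\alpha_k/\beta_k$.
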